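\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,url}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\FE}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EC}[2]{\EE\bigl(#1\,\big|\,#2\bigr)}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\pinf}{{+}\infty}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\cost}{cost}
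\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Fix}{Fix}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Necessary and Sufficient Conditions in Olivier's Theorem\\
for Almost Supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combettes and Madariaga gave sufficient conditions for a nonnegative
almost supermartingale with a summable weighted series to decay at
Olivier's rate. We replace them with an explicit condition which is
necessary and sufficient, for arbitrary adapted coefficients. We
also strengthen the conclusion in a best possible way, and we
characterize all the almost sure rates that such a recursion
guarantees. An application to fixed point iterations with
nonvanishing noise is given.
\end{abstract}

{\small\noindent\textbf{Keywords.}
Almost supermartingale, convex duality, Olivier's theorem,
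Robbins--Siegmund theorem, stochastic Krasnosel'ski\u\i--Mann
iterations.}

\section{Introduction}
\label{sec:1}

Along a subsequence, the terms of a convergent positive series may
vanish arbitrarily slowly. A result published in 1827 \cite{Oliv27}
shows that monotonicity rules this out.

\begin{theorem}[Olivier]
If a decreasing sequence $(\xi_n)_{n\in\NN}$ of nonnegative reals has
a finite sum, then $n\xi_n\to 0$.
\end{theorem}

A weighted version is due to de la Vall\'ee Poussin
\cite[p.~408]{Vall14}. Monotonicity was relaxed multiplicatively by
Sz\'asz \cite{Szas48}, additively by Boas \cite{Boas65} and Robertson
\cite{Robe68}, and to weak monotonicity in \cite{Lifl11}; see also
\cite{Fais16} for a criterion bearing on an individual sequence.
Combettes and Madariaga \cite{Comb26} recently carried the theorem
over to the following probabilistic setting, which is in force
throughout Sections~\ref{sec:1} and~\ref{sec:2}.

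Let $(\Omega,\FE,\PP)$ be a probability space with a filtration
$(\FE_n)_{n\in\NN}$. Let $(\alpha_n)_{n\in\NN}$,
$(\delta_n)_{n\in\NN}$, and $(\varepsilon_n)_{n\in\NN}$ be adapted
sequences of nonnegative real random variables such that
\begin{equation}
(\forall n\in\NN)\;\;\alpha_n>0\qquad\text{and}\qquad
\theta_n=\sum_{k=0}^n\alpha_k\to\pinf\;\;\text{a.s.}
\end{equation}
A \emph{solution} is an adapted sequence $(\xi_n)_{n\in\NN}$ of
nonnegative real random variables such that
\begin{equation}
\label{e:as}
(\forall n\in\NN)\quad
\EC{\xi_{n+1}}{\FE_n}\leq(1+\delta_n)\xi_n+\varepsilon_n
\;\;\text{a.s.}
\end{equation}
No integrability is assumed: conditional expectations of nonnegative
variables are taken in $[0,\pinf]$.

\begin{theorem}[{\cite[Theorem~1.4]{Comb26}}]
\label{t:cm}
Suppose that $\sum_n\delta_n<\pinf$ and
$\sum_n\theta_n\varepsilon_n<\pinf$ a.s., and let $(\xi_n)_{n\in\NN}$
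be a solution.
\begin{enumerate}
\item
If $\sum_n\alpha_n\xi_n<\pinf$ a.s., then
$\xi_{n+1}=\oo(1/\theta_n)$ a.s.
\item
If $\sum_n\EC{\alpha_{n+1}\xi_{n+1}}{\FE_n}<\pinf$ a.s., then
$\xi_n=\oo(1/\theta_n)$ a.s.
\item
If $\sum_n\EE(\alpha_n\xi_n+\theta_n\varepsilon_n+\delta_n)<\pinf$
and each $\delta_n$ is independent of $(\xi_n,\theta_n)$, then
$\xi_n=\oo(1/\theta_n)$ a.s.\ and $\EE\sqrt{\theta_n\xi_n}\to 0$.
\end{enumerate}
\end{theorem}

Other sufficient conditions for almost sure rates of almost
supermartingales appear in \cite{Kara23,Liu24,LiuX25,Ou26}, and
\cite{Ou26} also contains lower bounds for the stochastic gradient
method. We know of no converse to Theorem~\ref{t:cm}. In this paper
we determine exactly on which event the rate $\oo(1/\theta_n)$ is
guaranteed, how much more is true on that event, and which rates are
guaranteed elsewhere.

For integers $m\geq 1$ and $n\geq 0$, let $j(m,n)$ be the smallest
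$k\in\NN$ such that $\theta_n\leq(1+1/m)\theta_k$. Set
\begin{equation}
\label{e:DS}
D_m=\sup_{n\in\NN}\sum_{k=j(m,n)}^{n-1}\delta_k,\qquad
S_m=\sum_{n\in\NN}\min\Bigl\{\theta_n\varepsilon_n,\;
\PP\bigl(\theta_{n+1}\leq(1+1/m)\theta_n\,\big|\,\FE_n\bigr)\Bigr\},
\end{equation}
and
\begin{equation}
\Omega_\star=\bigcup_{m\geq 1}\{D_m+S_m<\pinf\}.
\end{equation}
Both $D_m$ and $S_m$ decrease as $m$ increases. Given a solution, its
block maxima and their counting function are, with
$\max\varnothing=0$,
\begin{equation}
\label{e:MQ}
M_j=\max\bigl\{\theta_n\xi_n\mid 2^j<\theta_n\leq 2^{j+1}\bigr\}
\quad\text{and}\quad
Q(t)=\card\{j\in\NN\mid M_j>t\}.
\end{equation}
Thus, $\xi_n=\oo(1/\theta_n)$ means precisely that $Q(t)$ is finite
for every $t>0$.

A converse requires a source of randomness, since the filtration
could be trivial. The \emph{randomized space} is
$\Omega\times[0,1]^{\NN}$, on which the coordinates $(U_n)_{n\in\NN}$
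are uniform, independent, and independent of $\FE$, with the
filtration $\FE_n'=\FE_n\otimes\sigma(U_0,\ldots,U_n)$. Passing to it
changes neither the coefficients nor $\Omega_\star$, and solutions on
$\Omega$ remain solutions. From now on, solutions may be defined on
either space.

We can now state the main theorem.

\begin{theorem}
\label{t:1}
The following hold.
\begin{enumerate}
\item
\label{t:1i}
Let $(\xi_n)_{n\in\NN}$ be a solution. Then, a.s.\ on
$\Omega_\star\cap\{\sum_n\alpha_n\xi_n<\pinf\}$,
\begin{equation}
\xi_n=\oo(1/\theta_n)\qquad\text{and}\qquad
\lim_{t\downarrow 0}\,tQ(t)=0.
\end{equation}
\item
\label{t:1ii}
There is a solution such that $\sum_n\EE(\alpha_n\xi_n)<\pinf$ and
$\varlimsup\theta_n\xi_n=\pinf$ a.s.\ outside $\Omega_\star$.
\item
\label{t:1iii}
Let $(\xi_n)_{n\in\NN}$ be a solution such that
$\sum_n\EE(\alpha_n\xi_n+\theta_n\varepsilon_n)<\pinf$. Suppose that
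\textup{(a)}~some $D_m$ is essentially bounded, or that
\textup{(b)}~$\sum_n\EE\delta_n<\pinf$ and each $\delta_n$ is
independent of $(\xi_n,\theta_n)$. Then
\begin{equation}
(\forall q\in\left]0,1\right[)\quad
\EE\Bigl(\sup_{k\geq n}\,(\theta_k\xi_k)^q\Bigr)\to 0.
\end{equation}
If also $\operatorname{ess\,inf}\theta_n\to\pinf$, as is the case for
deterministic weights, then $\EE(\theta_n\xi_n)\to 0$.
\end{enumerate}
In particular, $\xi_n=\oo(1/\theta_n)$ a.s.\ for every solution with
$\sum_n\alpha_n\xi_n<\pinf$ a.s.\ if and only if
$\PP(\Omega_\star)=1$.
\end{theorem}

Since $D_1\leq\sum_n\delta_n$ and
$S_1\leq\sum_n\theta_n\varepsilon_n$, and since the hypothesis of
Theorem~\ref{t:cm}(ii) implies that of Theorem~\ref{t:cm}(i)
\cite[Corollary~2.5]{Comb26}, Theorem~\ref{t:1} contains all of
Theorem~\ref{t:cm}. Summability of $(\delta_n)_{n\in\NN}$ is not
needed: for unit weights, one may take $\delta_n=1$ whenever $n$ is a
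power of $2$. On the other hand, the condition
$\sum_n\theta_n\varepsilon_n<\pinf$ turns out to be necessary when
$\theta_{n+1}/\theta_n\to 1$ (Corollary~\ref{c:1}). The estimate
$tQ(t)\to 0$ is new even under the assumptions of
Theorem~\ref{t:cm}. It says that the decreasing rearrangement of
$(M_j)_{j\in\NN}$ is $\oo(1/j)$, so that $\sum_jM_j^p<\pinf$ for
every $p>1$. Examples~\ref{ex:1} and \ref{ex:2} show that this
estimate and the conclusions of \ref{t:1iii} are sharp.

Theorem~\ref{t:1} rests on a description of all the guaranteed rates.
Call an adapted sequence $(v_n)_{n\in\NN}$ of nonnegative real random
variables a \emph{multiplier} if, with $v_{-1}=0$,
\begin{equation}
\label{e:mult}
(\forall n\in\NN)\quad(1+\delta_n)v_n\leq w_n\;\;\text{a.s.},
\quad\text{where}\quad w_n=v_{n-1}+\alpha_n.
\end{equation}

\begin{theorem}
\label{t:2}
Let $(\rho_n)_{n\in\NN}$ be an adapted sequence of nonnegative real
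random variables.
\begin{enumerate}
\item
\label{t:2i}
For every multiplier and every solution, $w_n\xi_n\to 0$ a.s.\ on
$\{\sum_n(\alpha_n\xi_n+v_n\varepsilon_n)<\pinf\}$.
\item
\label{t:2ii}
There are a multiplier on $\Omega$ with
$\sum_n\EE(v_n\varepsilon_n)<\pinf$ and a solution with
$\sum_n\EE(\alpha_n\xi_n)<\pinf$ such that, almost surely, either
$\rho_n=\OO(w_n)$ or $\varlimsup\rho_n\xi_n=\pinf$.
\end{enumerate}
Consequently, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item
$\rho_n\xi_n\to 0$ a.s.\ for every solution with
$\sum_n\alpha_n\xi_n<\pinf$ a.s.
\item
$\sup_n\rho_n\xi_n<\pinf$ a.s.\ for every such solution.
\item
Some multiplier satisfies $\sum_nv_n\varepsilon_n<\pinf$ and
$\rho_n=\OO(w_n)$ a.s.
\end{enumerate}
\end{theorem}

Part~\ref{t:2i} is the reweighting argument of
\cite{Comb26,Liu24,Ou26} with a general weight. The new part is
\ref{t:2ii}, according to which this argument finds every valid rate.
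In this sense, (c) is analogous to Kummer's test for positive series,
which was linked to Olivier's theorem in \cite{Azev}.

The two theorems are proved in Section~\ref{sec:2}, where we also
specialize them. Section~\ref{sec:3} treats
Krasnosel'ski\u\i--Mann iterations whose errors need not vanish.

\section{Proofs and special cases}
\label{sec:2}

\subsection{Preliminary results}

We shall use four known facts.

\begin{lemma}[Abel--Dini \cite{Dini68}]
\label{l:ad}
If $a_0>0$, $a_n\geq 0$, and $\sum_na_n=\pinf$, then
$\sum_na_n/(a_0+\cdots+a_n)=\pinf$.
\end{lemma}

\begin{lemma}[Robbins--Siegmund {\cite[Theorem~1]{Robb71}}]
\label{l:rs}
Let $(\beta_n)$, $(\eta_n)$, $(\chi_n)$, and $(\tau_n)$ be
nonnegative adapted sequences such that
$\EC{\beta_{n+1}}{\FE_n}+\eta_n\leq(1+\chi_n)\beta_n+\tau_n$ a.s.\
for every $n$. Then, a.s.\ on $\{\sum_n(\chi_n+\tau_n)<\pinf\}$,
$(\beta_n)$ has a finite limit and $\sum_n\eta_n<\pinf$.
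\end{lemma}

\begin{lemma}[L\'evy {\cite[Section~12.15]{Will91}}]
\label{l:levy}
If $A_{n+1}\in\FE_{n+1}$ for every $n$, then the events
$\{\sum_n\one_{A_{n+1}}<\pinf\}$ and
$\{\sum_n\PP(A_{n+1}\,|\,\FE_n)<\pinf\}$ coincide up to a null set.
\end{lemma}

\begin{lemma}[{\cite[Lemma~2.3]{Bran99}; see also \cite{Yan80}}]
\label{l:yan}
Let $\mathcal{C}$ be a convex set of nonnegative real random
variables which is bounded in probability. Then there is a bounded
random variable $Z$ such that $Z>0$ a.s.\ and
$\sup_{X\in\mathcal{C}}\EE(ZX)<\pinf$.
\end{lemma}

Next, set
\begin{equation}
\label{e:sigma}
\pi_n=\prod_{k<n}(1+\delta_k)\quad\text{and}\quad
\sigma_n=\frac{1}{\pi_n}\sum_{k=0}^n\alpha_k\pi_k,
\quad\text{so that}\quad
\sigma_{n+1}=\frac{\sigma_n}{1+\delta_n}+\alpha_{n+1}.
\end{equation}
Since $\sigma_0=\alpha_0$, induction shows that every multiplier
satisfies
\begin{equation}
\label{e:order}
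v_n\leq w_n\leq\sigma_n\leq\theta_n.
\end{equation}

\begin{lemma}
\label{l:win}
The following hold at every point of $\Omega$.
\begin{enumerate}
\item
\label{l:wini}
For all $m\geq 1$ and $n\in\NN$, $\theta_n\leq(m+1)e^{D_m}\sigma_n$.
\item
\label{l:winii}
If $\theta_n\leq c\sigma_n$ for every $n$ and $m\geq 2c$, then
$D_m\leq 2c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $j=j(m,n)$ and $\theta_{-1}=0$. By definition of $j$,
\begin{equation}
\label{e:win}
\theta_n-\theta_j\leq\frac{\theta_n}{m+1}<\theta_n-\theta_{j-1}.
\end{equation}
As $(\pi_k)_{k\in\NN}$ is increasing, it follows that
\begin{equation}
\frac{\theta_n}{m+1}\,\frac{\pi_j}{\pi_n}\leq\sigma_n\leq
\theta_n\Bigl(\frac{\pi_j}{\pi_n}+\frac{1}{m+1}\Bigr).
\end{equation}
The left inequality and $\pi_n/\pi_j\leq e^{D_m}$ give \ref{l:wini}.
Under the assumptions of \ref{l:winii}, the right inequality gives
$\sum_{k=j}^{n-1}\delta_k\leq\pi_n/\pi_j\leq 2c$.
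\end{proof}

The last lemma uses a multiplicative supermartingale in the manner of
Dubins' upcrossing inequality \cite{Dubi62}. For independent
variables, related weak-$\ell^p$ bounds go back to \cite{Marc84}.

\begin{lemma}
\label{l:up}
Let $(\beta_n)$ and $(\tau_n)$ be nonnegative adapted sequences such
that $\beta_0=0$ and $\EC{\beta_{n+1}}{\FE_n}\leq\beta_n+\tau_n$
a.s.\ for every $n$. For $t>0$, let $K(t)$ be the supremum of the
$k\in\NN$ for which there are indices $a_1<b_1<\cdots<a_k<b_k$ with
$\beta_{a_l}=0$ and $\beta_{b_l}>t$ for all $l$. Then
$\lim_{t\downarrow 0}tK(t)=0$ a.s.\ on $\{\sum_n\tau_n<\pinf\}$.
\end{lemma}
\begin{proof}
Fix $t>0$. Set $(K_0,h_0)=(0,1)$ and
\begin{equation}
(K_{n+1},h_{n+1})=
\begin{cases}
(K_n+1,0),&\text{if }h_n=1\text{ and }\beta_{n+1}>t;\\
(K_n,1),&\text{if }h_n=0\text{ and }\beta_{n+1}=0;\\
(K_n,h_n),&\text{otherwise.}
\end{cases}
\end{equation}
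Then $K_n\uparrow K(t)$. Let $G_n=2^{K_n}(1+h_n\beta_n/t)$. In all
three cases, $G_{n+1}\leq 2^{K_n}(1+h_n\beta_{n+1}/t)$, and hence
$\EC{G_{n+1}}{\FE_n}\leq(1+\tau_n/t)G_n$. Thus
$G_n/\prod_{k<n}(1+\tau_k/t)$ is a nonnegative supermartingale
starting at $1$. Put $A=\{\sum_n\tau_n<\pinf\}$ and
$\Lambda(t)=\prod_{n\in\NN}(1+\tau_n/t)$. Fatou's lemma yields
$\EE(\one_A2^{K(t)}/\Lambda(t))\leq 1$. By Markov's inequality and
the Borel--Cantelli lemma, a.s.\ on $A$,
\begin{equation}
K(2^{-l})\leq l+\log_2\Lambda(2^{-l})
\quad\text{for all large }l\in\NN.
\end{equation}
On $A$, $t\ln\Lambda(t)=\sum_nt\ln(1+\tau_n/t)\to 0$ as
$t\downarrow 0$ by dominated convergence, the $n$th term being at
most $\tau_n$. Therefore $2^{-l}K(2^{-l})\to 0$, and the claim
follows because $K$ is decreasing.
\end{proof}

\subsection{Proof of Theorem~\ref{t:2}}

\begin{proof}
\ref{t:2i}: Set $\beta_n=v_{n-1}\xi_n$ and
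$\tau_n=\alpha_n\xi_n+v_n\varepsilon_n$. By \eqref{e:as} and
\eqref{e:mult},
$\EC{\beta_{n+1}}{\FE_n}\leq w_n\xi_n+v_n\varepsilon_n
=\beta_n+\tau_n$. By Lemma~\ref{l:rs},
$w_n\xi_n=\beta_n+\alpha_n\xi_n$ converges a.s.\ on
$\{\sum_n\tau_n<\pinf\}$. If the limit exceeded some $c>0$,
\eqref{e:order} would give $\alpha_n\xi_n\geq c\alpha_n/\theta_n$ for
large $n$, which Lemma~\ref{l:ad} forbids.

\ref{t:2ii}: Since $\pi_{n+1}$ is $\FE_n$-measurable, we may make the
substitution
\begin{equation}
(\xi_n,\alpha_n,\varepsilon_n,\rho_n,v_n)\mapsto
(\xi_n/\pi_n,\;\pi_n\alpha_n,\;\varepsilon_n/\pi_{n+1},\;
\pi_n\rho_n,\;\pi_{n+1}v_n).
\end{equation}
It turns \eqref{e:as} and \eqref{e:mult} into the same relations with
$\delta_n=0$, and it preserves $\alpha_n\xi_n$, $\rho_n\xi_n$,
$v_n\varepsilon_n$, and $\rho_n/w_n$. We therefore assume that
$\delta_n=0$ for every $n$.

A \emph{plan} is a pair $\Pi=(x_n,y_n)_{n\in\NN}$ of adapted
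sequences of nonnegative real random variables on $\Omega$ such that
\begin{equation}
\label{e:plan}
(\forall n\in\NN)\quad
\EC{x_{n+1}+y_{n+1}}{\FE_n}\leq x_n+\varepsilon_n\;\;\text{a.s.}
\end{equation}
Here $x_n$ is the mass kept at time $n$ and $y_n$ the mass withdrawn.
Set
\begin{equation}
\cost\Pi=\sum_n\EE\bigl(\alpha_n(x_n+y_n)\bigr)\quad\text{and}\quad
\gain\Pi=\sum_n\rho_ny_n.
\end{equation}
Let $\mathcal{P}$ be the set of plans of cost at most $1$. It
contains the zero plan. It is stable under countable convex
combinations, whose entries are a.s.\ finite because $\alpha_n>0$,
and the gain of such a combination is the same combination of the
gains.

\emph{Step 1: a change of measure.}
Take a sequence $(\Pi_j)_{j\geq 1}$ in $\mathcal{P}$ along which
$\PP(\gain\Pi_j=\pinf)$ tends to its supremum over $\mathcal{P}$.
Then $\Pi^*=\sum_{j\geq 1}2^{-j}\Pi_j$ attains this supremum. Set
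$B=\{\gain\Pi^*<\pinf\}$. The gain of every $\Pi\in\mathcal{P}$ is
a.s.\ finite on $B$, since otherwise $(\Pi+\Pi^*)/2$ would exceed the
supremum.

The convex set $\{\one_B\gain\Pi\mid\Pi\in\mathcal{P}\}$ is bounded
in probability. Otherwise there would be $\eta>0$ and
$\Pi'_j\in\mathcal{P}$ with
$\PP(B\cap\{\gain\Pi'_j>4^j\})\geq\eta$ for all $j\geq 1$. The gain
of $\sum_{j\geq 1}2^{-j}\Pi'_j$ would then be infinite on the upper
limit of these events, a subset of $B$ of probability at least
$\eta$.

We apply Lemma~\ref{l:yan} on $\FE_\infty=\sigma(\bigcup_n\FE_n)$ and
rescale. This gives a bounded $\FE_\infty$-measurable $Z>0$ such that
$\EE(Z\one_B\gain\Pi)\leq 1$ for every $\Pi\in\mathcal{P}$. Set
$g_n=\rho_n\EC{Z\one_B}{\FE_n}$. Since
$\EC{Z\one_B}{\FE_n}\to Z\one_B$ a.s.,
\begin{equation}
\label{e:rg}
\rho_n=\OO(g_n)\;\;\text{a.s.\ on }B.
\end{equation}
If $\Pi$ is a plan of finite cost, then
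$\Pi/(1+\cost\Pi)\in\mathcal{P}$, and hence
\begin{equation}
\label{e:dual}
\sum_n\EE(g_ny_n)\leq 1+\cost\Pi.
\end{equation}

\emph{Step 2: finite horizon.}
Fix an integer $N\geq 1$, and set $g^N_n=\min\{g_n,N\}$ and
$\varepsilon^N_n=\min\{\varepsilon_n,N\}$. Let $u_N=0$. For
$n=N-1,\ldots,0$, set
\begin{equation}
\label{e:back}
h_{n+1}=\max\{g^N_{n+1},u_{n+1}\}-\alpha_{n+1},
\end{equation}
and let $u_n$ be the a.s.\ smallest $\FE_n$-measurable majorant of
$h_{n+1}^+$, that is, its conditional essential supremum
\cite{Barr03}. Then $0\leq u_n\leq N$. We claim that
\begin{equation}
\label{e:claim}
\EE\Bigl(\frac{u_0}{1+\alpha_0}\Bigr)
+\sum_{n<N}\EE(u_n\varepsilon^N_n)\leq 2.
\end{equation}
Fix $\eta\in\left]0,1\right[$. For $n<N$, set
$A_{n+1}=\{h_{n+1}>(1-\eta)u_n>0\}$ and
$p_n=\PP(A_{n+1}\,|\,\FE_n)$. On the $\FE_n$-measurable set
$\{p_n=0,\,u_n>0\}$, we have $h_{n+1}^+\leq(1-\eta)u_n$ a.s., so this
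set is null by minimality of $u_n$. Thus $\{p_n>0\}=\{u_n>0\}$ up to
a null set. Starting from $x_0=1/(1+\alpha_0)$ and $y_0=0$, define,
for $n<N$,
\begin{equation}
z_{n+1}=\frac{x_n+\varepsilon^N_n}{p_n}\one_{A_{n+1}},\qquad
(x_{n+1},y_{n+1})=
\begin{cases}
(0,z_{n+1}),&\text{if }g^N_{n+1}\geq u_{n+1};\\
(z_{n+1},0),&\text{otherwise,}
\end{cases}
\end{equation}
with $z_{n+1}=0$ where $p_n=0$, and set $x_n=y_n=0$ for $n>N$. Then
$\EC{z_{n+1}}{\FE_n}=(x_n+\varepsilon^N_n)\one_{\{u_n>0\}}$. Hence we
have defined a plan $\Pi$, and, by induction,
$\EE z_{n+1}\leq\EE(x_n+\varepsilon^N_n)\leq 1+N^2$ for $n<N$. Its
cost is finite because $\alpha_{n+1}<N$ on $A_{n+1}$. For $n<N$,
\begin{equation}
\EE\bigl(u_{n+1}x_{n+1}+g^N_{n+1}y_{n+1}-\alpha_{n+1}z_{n+1}\bigr)
=\EE(h_{n+1}z_{n+1})
\geq(1-\eta)\,\EE\bigl(u_n(x_n+\varepsilon^N_n)\bigr),
\end{equation}
all the terms being integrable. Summing over $n<N$ and using $u_N=0$,
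we get
\begin{align}
\EE(u_0x_0)+\sum_{n<N}\EE(u_n\varepsilon^N_n)-\eta N^2(1+N^2)
&\leq\sum_{n=1}^N\EE(g^N_ny_n-\alpha_nz_n)\nonumber\\
&\leq\sum_n\EE(g_ny_n)-\cost\Pi+\EE(\alpha_0x_0).
\end{align}
By \eqref{e:dual}, the last expression is at most $2$. Since
$(u_n)_{n\leq N}$ does not depend on $\eta$, letting
$\eta\downarrow 0$ proves \eqref{e:claim}.

\emph{Step 3: the multiplier.}
By backward induction, $u_n$ increases with the horizon $N$. Let
$\overline{u}_n$ be its limit as $N\to\pinf$. By monotone convergence
in \eqref{e:claim}, $\overline{u}_0<\pinf$ a.s.\ and
$\sum_n\EE(\overline{u}_n\varepsilon_n)\leq 2$. Passing to the limit
in $h_{n+1}\leq u_n$ gives
\begin{equation}
\max\{g_{n+1},\overline{u}_{n+1}\}\leq\overline{u}_n+\alpha_{n+1}.
\end{equation}
In particular, every $\overline{u}_n$ is a.s.\ finite. The variable
$c=\alpha_0/(\alpha_0+\overline{u}_0)\in\left]0,1\right]$ is
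$\FE_0$-measurable. Hence $v_n=c\overline{u}_n$ defines a multiplier
such that $\sum_n\EE(v_n\varepsilon_n)\leq 2$ and
$cg_{n+1}\leq w_{n+1}$. In view of \eqref{e:rg}, $\rho_n=\OO(w_n)$
a.s.\ on $B$.

\emph{Step 4: the solution.}
Now write $\Pi^*=(x_n,y_n)_{n\in\NN}$ and set, on the randomized
space,
\begin{equation}
R_n=1+\sum_{k=0}^n\rho_ky_k,\qquad
r_n=\frac{\rho_ny_n}{R_n}\in\left[0,1\right[,\qquad
\xi_n=x_n+\frac{y_n}{r_n}\one_{\{U_n<r_n\}},
\end{equation}
the last term being $0$ where $r_n=0$. Integrating first with respect
to the uniform variable and using \eqref{e:plan}, we obtain
\begin{equation}
\EC{\xi_{n+1}}{\FE'_n}\leq\EC{x_{n+1}+y_{n+1}}{\FE_n}
\leq\xi_n+\varepsilon_n\quad\text{and}\quad
\sum_n\EE(\alpha_n\xi_n)\leq\cost\Pi^*\leq 1.
\end{equation}
Fix $\omega\notin B$. Then $R_n(\omega)\to\pinf$, and
$\sum_nr_n(\omega)=\pinf$ by Lemma~\ref{l:ad}. By the second
Borel--Cantelli lemma, almost surely $U_n<r_n(\omega)$ for infinitely
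many $n$, and $\rho_n\xi_n\geq R_n$ for each of them. By Fubini's
theorem, $\varlimsup\rho_n\xi_n=\pinf$ a.s.\ outside $B$. This proves
\ref{t:2ii}.

Finally, (a)$\Rightarrow$(b) is clear, (b)$\Rightarrow$(c) follows
from \ref{t:2ii}, and (c)$\Rightarrow$(a) follows from \ref{t:2i}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}

\begin{proof}
Write $q_{m,n}=\PP(\theta_{n+1}\leq(1+1/m)\theta_n\,|\,\FE_n)$. In
\ref{t:1i} and \ref{t:1iii}, $(\FE_n)_{n\in\NN}$ denotes the
filtration of the space on which the solution is defined.

\ref{t:1i}: Fix $m\geq 1$. It suffices to argue on
$\Omega_m=\{D_m+S_m+\sum_n\alpha_n\xi_n<\pinf\}$. Set
$C_n=\{\theta_n\varepsilon_n\leq q_{m,n}\}\in\FE_n$, and define a
multiplier recursively by $v_n=\one_{C_n}w_n/(1+\delta_n)$. By
\eqref{e:order},
\begin{equation}
\label{e:split}
\sum_nv_n\varepsilon_n+\sum_n(1-\one_{C_n})q_{m,n}\leq S_m.
\end{equation}
Thus $\tau_n=\alpha_n\xi_n+v_n\varepsilon_n$ is summable on
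$\Omega_m$. By \eqref{e:split} and Lemma~\ref{l:levy}, for almost
every $\omega\in\Omega_m$ there is an index $n_0$ such that, for
$n\geq n_0$,
\begin{equation}
\omega\notin C_n\;\Rightarrow\;\theta_{n+1}>(1+1/m)\theta_n
\;\Rightarrow\;
w_{n+1}=\alpha_{n+1}>\frac{\theta_{n+1}}{m+1}
\geq\frac{\sigma_{n+1}}{m+1}.
\end{equation}
If instead $\omega\in C_n$, then
$w_{n+1}=w_n/(1+\delta_n)+\alpha_{n+1}$, which is the recursion in
\eqref{e:sigma}. By induction, $w_n\geq c\sigma_n$ for $n\geq n_0$,
where $c=\min\{1/(m+1),w_{n_0}/\sigma_{n_0}\}>0$.
Lemma~\ref{l:win}\ref{l:wini} then yields
\begin{equation}
\label{e:comp}
\inf_{n\in\NN}\frac{w_n}{\theta_n}>0\;\;\text{a.s.\ on }\Omega_m,
\end{equation}
and Theorem~\ref{t:2}\ref{t:2i} gives $\theta_n\xi_n\to 0$ a.s.\ on
$\Omega_m$.

To estimate $Q$, fix integers $i\geq 1$ and $r\in\{0,\ldots,i\}$. Let
$L_n$ be the largest number of the form $2^{r+(i+1)l}$, with
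$l\in\mathbb{Z}$, that is strictly less than $\theta_n$. The sequence
$(L_n)_{n\in\NN}$ is adapted and increasing. Set
$\beta_n=(v_{n-1}-L_n)^+\xi_n$. Then
$\beta_{n+1}\leq(v_n-L_n)^+\xi_{n+1}$ and
\begin{equation}
\label{e:level}
(1+\delta_n)(v_n-L_n)^+\leq(w_n-L_n)^+\leq(v_{n-1}-L_n)^++\alpha_n.
\end{equation}
Hence $\EC{\beta_{n+1}}{\FE_n}\leq\beta_n+\tau_n$, and $\beta_0=0$.
Let $K_{i,r}$ be the function that Lemma~\ref{l:up} associates with
this sequence. If $L_n>L_{n-1}$, then
$L_n\geq\theta_{n-1}\geq v_{n-1}$, and so $\beta_n=0$. In other
words, $(\beta_n)_{n\in\NN}$ vanishes at the start of each interval
of constancy of $(L_n)_{n\in\NN}$. At most $K_{i,r}(t)$ of these
intervals therefore contain an index at which $\beta_n>t$.

Consider a point at which $w_n\geq 2^{1-i}\theta_n$ for every $n$. If
$j-i\equiv r\pmod{i+1}$ and $2^j<\theta_n\leq 2^{j+1}$, then
$L_n=2^{j-i}<2^{-i}\theta_n$, and \eqref{e:level} gives
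\begin{equation}
2^{-i}\theta_n\xi_n\leq(w_n-L_n)^+\xi_n\leq\beta_n+\alpha_n\xi_n.
\end{equation}
Distinct values of $j$ in this residue class correspond to distinct
intervals of constancy. Summing over $r$, we obtain
\begin{equation}
tQ(2^{i+1}t)\leq\sum_{r=0}^itK_{i,r}(t)
+t\card\{n\mid\alpha_n\xi_n>t\}
\leq\sum_{r=0}^itK_{i,r}(t)+\sum_n\min\{t,\alpha_n\xi_n\}.
\end{equation}
By Lemma~\ref{l:up} and dominated convergence, the right-hand side
tends to $0$ as $t\downarrow 0$, a.s.\ on $\Omega_m$. By
\eqref{e:comp}, almost every point of $\Omega_m$ is covered by some
$i$.

\ref{t:1ii}: Take the multiplier and the solution given by
Theorem~\ref{t:2}\ref{t:2ii} for $\rho_n=\theta_n$. We must show that
$\{\theta_n=\OO(w_n)\}\subset\Omega_\star$ up to a null set. Since
$w_n>0$, this event is the union over the integers $c\geq 1$ of
$\Gamma_c=\{(\forall n\in\NN)\;\theta_n\leq cw_n\}$. Fix $c$ and let
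$m=2c$. By \eqref{e:order} and Lemma~\ref{l:win}\ref{l:winii},
$D_m<\pinf$ a.s.\ on $\Gamma_c$. On
\begin{equation}
A_{n+1}=\{\theta_n>mv_n\}\cap\{\theta_{n+1}\leq(1+1/m)\theta_n\},
\end{equation}
we have $w_{n+1}=v_n+\alpha_{n+1}<2\theta_n/m<\theta_{n+1}/c$. So no
$A_{n+1}$ meets $\Gamma_c$, and Lemma~\ref{l:levy} gives
$\sum_n\one_{\{\theta_n>mv_n\}}q_{m,n}<\pinf$ a.s.\ on $\Gamma_c$.
Therefore
\begin{equation}
S_m\leq m\sum_nv_n\varepsilon_n
+\sum_n\one_{\{\theta_n>mv_n\}}q_{m,n}<\pinf
\;\;\text{a.s.\ on }\Gamma_c.
\end{equation}

\ref{t:1iii}: We first reduce (b) to (a). As in \cite{Comb26},
$a_n=\EE(\theta_n\xi_n)$ satisfies $a_0<\pinf$ and
\begin{equation}
a_{n+1}\leq(1+\EE\delta_n)a_n+\EE(\theta_n\varepsilon_n)
+\EE(\alpha_{n+1}\xi_{n+1}),
\end{equation}
so $(a_n)_{n\in\NN}$ is bounded. Hence
$\sum_n\EE(\theta_n\delta_n\xi_n)=\sum_na_n\EE\delta_n<\pinf$, and
(a) holds once $(\delta_n,\varepsilon_n)$ is replaced with
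$(0,\varepsilon_n+\delta_n\xi_n)$.

Assume (a). By Lemma~\ref{l:win}\ref{l:wini}, there is a constant
$\kappa$ such that $\theta_n\leq\kappa\sigma_n$ a.s.\ for all $n$. We
use the multiplier $v_n=\sigma_n/(1+\delta_n)$, for which
$w_n=\sigma_n$. Given a constant $L\geq 0$, set
\begin{equation}
\beta_n=(v_{n-1}-L)^+\xi_n,\qquad
\tau_n=\one_{\{\theta_n>L\}}(\alpha_n\xi_n+\theta_n\varepsilon_n),
\qquad\phi(L)=\sum_n\EE\tau_n.
\end{equation}
Then $\phi(0)<\pinf$ and $\phi(L)\to 0$ as $L\to\pinf$. Where
$\theta_n\leq L$, both $(v_n-L)^+$ and $(\sigma_n-L)^+$ vanish. Thus
\eqref{e:level}, with $L$ in place of $L_n$, gives
\begin{equation}
\EC{\beta_{n+1}}{\FE_n}\leq\beta_n+\tau_n\quad\text{and}\quad
(\sigma_n-L)^+\xi_n\leq\beta_n+\tau_n.
\end{equation}
If $T$ is a bounded stopping time, optional stopping yields
$\EE\beta_T\leq\EE\sum_{n<T}\tau_n$, whence
$\EE(\beta_T+\tau_T)\leq\phi(L)$. Since
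$\sigma_n-L\geq\theta_n/(2\kappa)$ where $\theta_n\geq 2\kappa L$,
\begin{equation}
\label{e:stop}
\EE\bigl(\one_{\{\theta_T\geq 2\kappa L\}}\theta_T\xi_T\bigr)
\leq 2\kappa\phi(L).
\end{equation}
Take $L=0$ and let $T$ be the minimum of $N$ and the first time
$\theta_n\xi_n$ exceeds $t$. Letting $N\to\pinf$, we get
$t\,\PP(\sup_n\theta_n\xi_n>t)\leq 2\kappa\phi(0)$. Hence
$\sup_n(\theta_n\xi_n)^q$ is integrable for $q\in\left]0,1\right[$.
As $\theta_n\xi_n\to 0$ a.s.\ by \ref{t:1i}, dominated convergence
gives the first assertion. If
$\operatorname{ess\,inf}\theta_n\to\pinf$, then \eqref{e:stop} with
$T=n$ gives $\varlimsup\EE(\theta_n\xi_n)\leq 2\kappa\phi(L)$ for
every $L$, and the second assertion follows.
\end{proof}

\begin{example}
\label{ex:1}
In Theorem~\ref{t:1}, $tQ(t)$ may tend to $0$ arbitrarily slowly, and
$q=1$ is not allowed. Take $\alpha_n=1$ and
$\delta_n=\varepsilon_n=0$, and let $\eta_l\downarrow 0$. List in
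decreasing order, as $(a_j)_{j\in\NN}$,
$1+\lceil 2^l(\eta_l-\eta_{l+1})\rceil$ copies of $2^{-l}$ for each
$l\in\NN$. Then $\sum_ja_j<\pinf$, $a_j\geq 2^{-j}$, and
$\sum_{a_j\leq 2^{-l}}a_j\geq\eta_l$. Let $X^j_n=1$ for $n\leq 2^j$
and $X^j_n=0$ for $n\geq 2^{j+1}$. For $2^j<n<2^{j+1}$, let $X^j_n$
be $2X^j_{n-1}$ or $0$ according to a fair coin tossed at time $n$.
Then $\xi_n=\sum_j2^{-j}a_jX^j_n$ is a supermartingale and
$\sum_n\EE\xi_n=2\sum_ja_j<\pinf$.

The variables $Y_j=a_j\max_nX^j_n$ are independent, $M_j\geq Y_j$,
and $\PP(Y_j\geq 2^ka_j)=2^{-k}$ for $0\leq k<2^j$. As
$a_j\geq 2^{-j}$, it follows that
$\PP(Y_j\geq 2^{-l})=\min\{1,2^la_j\}$. These probabilities add up,
over $j$, to at least $l+2^l\eta_l$. By Chernoff's bound, the
probability that fewer than $2^{l-1}\eta_l$ of the $Y_j$ reach
$2^{-l}$ is at most $e^{-l/8}$. Hence, almost surely, for all large
$l$,
\begin{equation}
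tQ(t)\geq\eta_l/4\quad\text{whenever}\quad 2^{-l-1}\leq t<2^{-l}.
\end{equation}
For $\eta_l=1/(l+1)$, we get $\sum_jM_j=\int_0^{\pinf}Q(t)dt=\pinf$
a.s. This contrasts with decreasing sequences, for which
$\sum_jM_j<\pinf$ by Cauchy's condensation test. Finally,
$\EE Y_j\geq 2^{j-1}a_j\geq 1/2$, so
$\EE(\sup_{k\geq n}\theta_k\xi_k)\geq 1/2$ for every $n$.
\end{example}

\begin{example}
\label{ex:2}
The last assertion of Theorem~\ref{t:1}\ref{t:1iii} fails for general
random weights. Let $T$ be an integer-valued random variable with
$\PP(T>n)=2^{-n}$ for all $n\in\NN$. Set $\xi_n=2^n\one_{\{T>n\}}$,
$\alpha_n=2^{-n}\one_{\{T>n\}}+\one_{\{T\leq n\}}$, and
$\delta_n=\varepsilon_n=0$. Then $(\xi_n)_{n\in\NN}$ is a martingale
in its natural filtration and $\sum_n\EE(\alpha_n\xi_n)=2$, but
$\EE(\theta_n\xi_n)=2-2^{-n}$.
\end{example}

\subsection{Special cases}

The event $\Omega_\star$ takes a simple form when no single weight is
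comparable to the sum of its predecessors.

\begin{corollary}
\label{c:1}
Suppose that $\theta_{n+1}/\theta_n\to 1$ a.s. Then, up to a null
set,
\begin{equation}
\Omega_\star=\Bigl\{D_1+\sum_n\theta_n\varepsilon_n<\pinf\Bigr\}.
\end{equation}
In particular, let $p>0$. Every solution with
$\sum_n(n+1)^{p-1}\xi_n<\pinf$ a.s.\ satisfies $\xi_n=\oo(n^{-p})$
a.s.\ if and only if
\begin{equation}
\sup_{n\in\NN}\sum_{k=n}^{2n}\delta_k<\pinf\quad\text{and}\quad
\sum_nn^p\varepsilon_n<\pinf\;\;\text{a.s.}
\end{equation}
\end{corollary}
\begin{proof}
Fix $m$ and set $\lambda=1+1/m$. By Lemma~\ref{l:levy},
$\sum_n(1-q_{m,n})<\pinf$ a.s. Thus $q_{m,n}\to 1$, and $S_m<\pinf$
if and only if $\sum_n\theta_n\varepsilon_n<\pinf$. Next, choose a
random $n_0\geq 1$ such that $\theta_k\leq\sqrt{\lambda}\theta_{k-1}$
for $k\geq n_0$. If $j=j(m,n)\geq n_0$, then
$\theta_j\leq\sqrt{\lambda}\theta_{j-1}<\theta_n/\sqrt{\lambda}$.
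After at most $l=\lceil 2\ln 2/\ln\lambda\rceil$ iterations of
$n\mapsto j(m,n)$, we therefore reach an index $j$ with $j<n_0$ or
$\theta_j<\theta_n/2$. Hence
$D_m\leq D_1\leq lD_m+\sum_{k<n_0}\delta_k$, which proves the first
claim. For $\alpha_n=(n+1)^{p-1}$, we have $\theta_n\sim n^p/p$ and
$j(1,n)\sim 2^{-1/p}n$. So $D_1$ is finite exactly when
$\sup_n\sum_{k=n}^{2n}\delta_k$ is, and Theorem~\ref{t:1} applies.
\end{proof}

For deterministic data, Theorem~\ref{t:2} becomes a series test for
an arbitrary rate.

\begin{corollary}
\label{c:2}
Suppose that $(\alpha_n)$, $(\delta_n)$, $(\varepsilon_n)$, and
$(\rho_n)$ are deterministic. For $\lambda>0$, set
\begin{equation}
V_n(\lambda)=\frac{1}{\pi_{n+1}}\sup_{k>n}
\Bigl(\rho_k\pi_k-\lambda\sum_{l=n+1}^k\alpha_l\pi_l\Bigr)^+.
\end{equation}
Then $\rho_n\xi_n\to 0$ a.s.\ for every solution with
$\sum_n\alpha_n\xi_n<\pinf$ a.s.\ if and only if, for some
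$\lambda>0$, $V_0(\lambda)<\pinf$ and
$\sum_nV_n(\lambda)\varepsilon_n<\pinf$.
\end{corollary}
\begin{proof}
Suppose that Theorem~\ref{t:2}(c) holds, and fix a point outside the
exceptional null sets. There, $\rho_k\leq\lambda w_k$ for some
$\lambda$ and all $k$. Iterating \eqref{e:mult} gives
$\pi_kw_k\leq\pi_{n+1}v_n+\sum_{l=n+1}^k\alpha_l\pi_l$ for $k>n$.
Hence $V_n(\lambda)\leq\lambda v_n$, which proves necessity.
Conversely, by definition,
\begin{equation}
\max\bigl\{\rho_{n+1},(1+\delta_{n+1})V_{n+1}(\lambda)\bigr\}
\leq V_n(\lambda)+\lambda\alpha_{n+1}.
\end{equation}
If $c>0$ satisfies $c\lambda\leq 1$ and
$c(1+\delta_0)V_0(\lambda)\leq\alpha_0$, then $v_n=cV_n(\lambda)$ is
a multiplier with $c\rho_{n+1}\leq w_{n+1}$. Thus (c) holds.
\end{proof}

We also record the exact condition for convergence in mean, which
sharpens \cite[Corollary~2.9]{Comb26}. It is a slow decrease
condition of the kind used in Tauberian theory
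\cite[Chapter~VI]{Hard49}, and its sufficiency is proved by the
classical averaging argument.

\begin{proposition}
\label{p:1}
Suppose that $(\alpha_n)$, $(\delta_n)$, and $(\varepsilon_n)$ are
deterministic, and set
$E_{m,n}=\sum_{k=j(m,n)}^{n-1}\varepsilon_k$. Then
$\EE\xi_n=\oo(1/\theta_n)$ for every solution with
$\sum_n\alpha_n\EE\xi_n<\pinf$ if and only if
\begin{equation}
\label{e:mean}
\inf_{m\geq 1}D_m<\pinf\quad\text{and}\quad
\lim_{m\to\pinf}\varlimsup_{n\to\pinf}\theta_nE_{m,n}=0.
\end{equation}
\end{proposition}
\begin{proof}
Assume \eqref{e:mean} and write $j=j(m,n)$. For $j\leq k\leq n$,
\eqref{e:as} gives $\EE\xi_n\leq e^{D_m}(\EE\xi_k+E_{m,n})$.
Averaging with the weights $\alpha_k$ and using \eqref{e:win}, we get
\begin{equation}
\theta_n\EE\xi_n\leq e^{D_m}
\Bigl((m+1)\sum_{k\geq j}\alpha_k\EE\xi_k+\theta_nE_{m,n}\Bigr).
\end{equation}
It remains to let $n\to\pinf$ and then $m\to\pinf$.

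If every $D_m$ is infinite, Lemma~\ref{l:win}\ref{l:winii} provides
indices $n_l\uparrow\pinf$ with $\theta_{n_l}\geq 4^l\sigma_{n_l}$.
Then
$\xi_k=\sum_{l\in\NN}2^{-l}\one_{\{k\leq n_l\}}
\pi_k/(\pi_{n_l}\sigma_{n_l})$
is a solution with $\sum_k\alpha_k\xi_k=2$ and
$\theta_{n_l}\xi_{n_l}\geq 2^l$.

If the second condition fails, there are $c>0$ and indices $n_l$ such
that $\theta_{n_l}E_{2^l,n_l}>c$ and the intervals $[j_l,n_l]$, where
$j_l=j(2^l,n_l)$, are disjoint. Set
$\xi_k=\min\{c/\theta_{n_l},\sum_{i=j_l}^{k-1}\varepsilon_i\}$ if
$j_l<k\leq n_l$, and $\xi_k=0$ for all other $k$. This is a solution
with $\theta_{n_l}\xi_{n_l}=c$, and
$\sum_k\alpha_k\xi_k\leq c\sum_l2^{-l}$ by \eqref{e:win}.
\end{proof}

\begin{remark}
Let $\alpha_n=1$, $\delta_n=0$, and $\varepsilon_n=(n+1)^{-2}$. Then
\eqref{e:mean} holds, so Olivier's rate is valid in mean and for
deterministic solutions. Yet $\PP(\Omega_\star)=0$. By
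Corollary~\ref{c:2}, for $b>0$, the almost sure rate
$\oo((\ln n)^b/n)$ is guaranteed if and only if $b>1$. In particular,
the randomization in Theorem~\ref{t:1}\ref{t:1ii} cannot be dispensed
with.
\end{remark}

\section{Application to stochastic iterative methods}
\label{sec:3}

\subsection{Notation and background}

Let $\HH$ be a separable real Hilbert space, let $T\colon\HH\to\HH$
be nonexpansive (i.e., $1$-Lipschitzian) with a nonempty fixed point
set $\Fix T$, and put $A=\mathrm{Id}-T$. Then $A$ is
$2$-Lipschitzian, and expanding $\norm{Tx-Ty}^2\leq\norm{x-y}^2$
gives
\begin{equation}
\label{e:coco}
\norm{Ax-Ay}^2\leq 2\langle x-y\mid Ax-Ay\rangle.
\end{equation}
Hence, for $\mu\in\left]0,1\right[$, the operator
$T_\mu=\mathrm{Id}-\mu A$ satisfies
\begin{equation}
\label{e:avg}
\norm{T_\mu x-T_\mu y}^2\leq\norm{x-y}^2-\mu(1-\mu)\norm{Ax-Ay}^2.
\end{equation}
Given iterates $(x_n)_{n\in\NN}$, we take
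$\FE_n=\sigma(x_0,\ldots,x_n)$. We use the convention
$\pinf\cdot 0=0$.

\subsection{Krasnosel'ski\u\i--Mann iterations with persistent noise}

The almost sure residual rate of \cite[Theorem~3.6]{Comb26} does not
cover errors of constant variance. For such errors, almost sure rates
for the smallest residual seen so far are given in \cite{Cort26}, and
mean-square bounds for the last iterate in \cite{Cort26,Tami26}. We
obtain an almost sure rate for the last iterate by applying
Theorem~\ref{t:1} to an envelope of the squared residual. The proof
combines the comparison with a noiseless step used in
\cite{Cort26,Tami26} and the use of a Moreau envelope as a Lyapunov
function, as in \cite{Davi19,Ou26}.

\begin{theorem}
\label{t:km}
Let $x_0$ and $(e_n)_{n\in\NN}$ be in $L^2(\Omega,\FE,\PP;\HH)$, and
iterate
\begin{equation}
(\forall n\in\NN)\quad x_{n+1}=x_n+\mu_n(Tx_n+e_n-x_n),
\end{equation}
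where $\mu_n$ is a $\left]0,1\right[$-valued random variable
independent of $(x_0,\ldots,x_n,e_n)$. Set
\begin{equation}
\alpha_n=\EE\bigl(\mu_n(1-\mu_n)\bigr),\quad
\theta_n=\sum_{k=0}^n\alpha_k,\quad
b_n=\EC{e_n}{\FE_n},\quad
s_n=\EC{\norm{e_n-b_n}^2}{\FE_n}.
\end{equation}
Suppose that $\theta_n\to\pinf$ and that, for every $n$,
$\EE(\mu_n^2)s_n\leq\kappa_n\norm{Ax_n}^2+\nu_n$ a.s., where
$(\nu_n)$ is nonnegative and adapted, and $(\kappa_n)$ is nonnegative
and deterministic. Suppose also that $\kappa_n\leq\alpha_n/2$ for
large $n$, that $\sup_n\sum_{k=j(1,n)}^{n-1}\kappa_k<\pinf$, and that
\begin{equation}
\label{e:km}
\sum_n\EE(\mu_n)\norm{b_n}<\pinf\quad\text{and}\quad
\sum_n\theta_n\Bigl(\EE\Bigl(\frac{\mu_n}{1-\mu_n}\Bigr)\norm{b_n}^2
+\nu_n\Bigr)<\pinf\;\;\text{a.s.}
\end{equation}
Then $\norm{Tx_n-x_n}=\oo(1/\sqrt{\theta_n})$ a.s. Moreover, the
counting function \eqref{e:MQ} of $(\norm{Tx_n-x_n}^2)_{n\in\NN}$
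satisfies $\lim_{t\downarrow 0}tQ(t)=0$ a.s.
\end{theorem}
\begin{proof}
Set $\varepsilon_n=\EE(\mu_n/(1-\mu_n))\norm{b_n}^2+\nu_n$ and
$\mathcal{G}_n=\sigma(x_0,\ldots,x_n,\mu_n)$. By independence,
$\EC{e_n-b_n}{\mathcal{G}_n}=0$ and
$\EC{\norm{e_n-b_n}^2}{\mathcal{G}_n}=s_n$. Since
$x_{n+1}=T_{\mu_n}x_n+\mu_nb_n+\mu_n(e_n-b_n)$, every square
integrable $\mathcal{G}_n$-measurable $y'$ satisfies
\begin{equation}
\label{e:orth}
\EC{\norm{x_{n+1}-y'}^2}{\FE_n}
=\EC{\norm{T_{\mu_n}x_n+\mu_nb_n-y'}^2}{\FE_n}+\EE(\mu_n^2)s_n.
\end{equation}
First take $y'=z\in\Fix T$. By \eqref{e:avg} and the inequalities
$2\norm{x_n-z}\leq 1+\norm{x_n-z}^2$ and
$\mu_n^2\leq\mu_n/(1-\mu_n)$, for large $n$,
\begin{equation}
\EC{\norm{x_{n+1}-z}^2}{\FE_n}+\frac{\alpha_n}{2}\norm{Ax_n}^2
\leq\bigl(1+\EE(\mu_n)\norm{b_n}\bigr)\norm{x_n-z}^2
+\EE(\mu_n)\norm{b_n}+\varepsilon_n.
\end{equation}
Thus \eqref{e:km} and Lemma~\ref{l:rs} yield
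\begin{equation}
\label{e:sum}
\sum_n\alpha_n\norm{Ax_n}^2<\pinf\;\;\text{a.s.}
\end{equation}

Now define $\Phi(x)=\inf_{y\in\HH}(\norm{Ay}^2+\norm{x-y}^2)$. By
continuity, the infimum may be restricted to a countable dense set
$\mathcal{D}$, so $\Phi$ is Borel measurable. Since
$\norm{Ax}\leq\norm{Ay}+2\norm{x-y}$,
\begin{equation}
\label{e:env}
\Phi(x)\leq\norm{Ax}^2\leq 5\Phi(x).
\end{equation}
Fix $y\in\mathcal{D}$, and set $y'=T_{\mu_n}y+\mu_nb_n$ and
$d=Ay'-Ay$. By \eqref{e:coco},
$\norm{d}^2\leq 2\mu_n\langle b_n-Ay\mid d\rangle$. Therefore
\begin{equation}
\norm{Ay'}^2-\norm{Ay}^2=2\langle Ay\mid d\rangle+\norm{d}^2
\leq 2\langle b_n\mid d\rangle-\frac{1-\mu_n}{\mu_n}\norm{d}^2
\leq\frac{\mu_n}{1-\mu_n}\norm{b_n}^2.
\end{equation}
Combining this with
$\Phi(x_{n+1})\leq\norm{Ay'}^2+\norm{x_{n+1}-y'}^2$, \eqref{e:orth},
and \eqref{e:avg}, we obtain
\begin{equation}
\EC{\Phi(x_{n+1})}{\FE_n}\leq\norm{Ay}^2+\norm{x_n-y}^2
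+\kappa_n\norm{Ax_n}^2+\varepsilon_n\;\;\text{a.s.}
\end{equation}
Taking the infimum over $y\in\mathcal{D}$ and using \eqref{e:env}
shows that $\xi_n=\Phi(x_n)$ solves \eqref{e:as} with
$\delta_n=5\kappa_n$. By assumption, $D_1+S_1<\pinf$ a.s., and
$\sum_n\alpha_n\xi_n<\pinf$ a.s.\ by \eqref{e:sum}. The conclusions
follow from Theorem~\ref{t:1}\ref{t:1i} and \eqref{e:env}.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item
In \cite[Theorem~3.6]{Comb26}, \eqref{e:km} is assumed with $\nu_n=0$
and with $\norm{b_n}^2+s_n$ in place of $\norm{b_n}^2$. These
hypotheses imply ours with $\kappa_n=0$ and $\nu_n=\EE(\mu_n^2)s_n$.
The gain on the variance comes from the envelope $\Phi$.
Theorem~\ref{t:1} supplies the estimate on $Q$ and the window
condition on $(\kappa_n)$.
\item
Suppose that $b_n=0$, $s_n\leq c(1+\norm{x_n}^2)$, and
$\mu_n=(n+2)^{-p}$ with $p\in\left]2/3,1\right[$. By \eqref{e:orth}
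with $y'\in\Fix T$ and Lemma~\ref{l:rs}, $(x_n)_{n\in\NN}$ is a.s.\
bounded. Hence $\sum_n\theta_n\mu_n^2s_n<\pinf$ a.s., and
$\norm{Tx_n-x_n}=\oo(n^{-(1-p)/2})$ a.s.
\item
The condition on $(\nu_n)$ cannot be weakened. Let $(\mu_n)$ and
$(\nu_n)$ be deterministic with $\sum_n\theta_n\nu_n=\pinf$, and take
$\HH=\mathbb{R}$, $T=0$, and $x_0=0$. Let the $e_n$ be independent
and symmetric, with $|e_n|=1/(\mu_n\sqrt{\theta_n})$ with probability
$\min\{1,\theta_n\nu_n\}$, and $e_n=0$ otherwise. Then $b_n=0$ and
$\mu_n^2s_n\leq\nu_n$. Almost surely,
$\sqrt{\theta_n}\,|x_{n+1}-(1-\mu_n)x_n|=1$ infinitely often, so
$|Tx_n-x_n|=|x_n|$ is not $\oo(1/\sqrt{\theta_n})$.
\end{enumerate}
\end{remark}

\end{document}
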